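# Datalog Rewriting Under Bounded Treewidth: An Exponential Threshold For The Skolem Chase With Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Marnette showed that sticky, obliviously terminating and guarded dependencies can be rewritten into Datalog, and asked whether bounded treewidth suffices in general. We study this question when the bound is a function of the treewidth of the database. For a finite set $\Sigma$ of tgds and egds, let $g(w)$ be the supremum of the treewidth of the Skolem chase with equality over databases of treewidth at most $w$. Here every Skolem term is adjacent to its arguments. Databases avoid a designated, possibly empty, set of hidden predicates, and may use predicates foreign to $\Sigma$.

We prove that if some union of conjunctive queries has no Datalog rewriting under $\Sigma$, then $g(w)\ge 2^{\Omega(w)}$. This is optimal. For every $\varepsilon>0$ we give tgds with hidden predicates and one key such that $g(w)=O(2^{\varepsilon w})$ and some conjunctive query has no Datalog rewriting. In this setting, a bound $g=O(f)$ therefore guarantees Datalog rewritings exactly when $\liminf_w(\log f(w))/w=0$. We also show that if $g$ is finite everywhere, then it is either polynomially bounded or at least exponential.

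## 1. Introduction

Datalog can neither invent values nor identify them. Ontologies and schema mappings do both, by means of *tuple-generating dependencies* (tgds) and *equality-generating dependencies* (egds):
$$\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z),\qquad\qquad \phi(x,y,\bar z)\to x=y.$$
A *Datalog rewriting* compiles such dependencies and a query into a Datalog program with the same answers. Marnette [16] obtained rewritings for sticky tgds, for dependencies ensuring oblivious termination, and for guarded tgds (now called frontier-guarded; see also [2, 12]). He closed by asking whether bounded treewidth always makes Datalog rewriting possible. This question has two readings.

**Finite Treewidth:** Every database has a universal model of finite treewidth [1]. Here the answer is known to be negative. Weakly guarded tgds have this property and ExpTime-hard data complexity [8, 12]. The terminating standard chase also goes beyond Datalog [14], and in fact expresses every decidable homomorphism-closed query [7]. These results allow the treewidth of the model to grow with the *size* of the database.

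**Treewidth Preservation:** The treewidth of the model is bounded in terms of the *treewidth* of the database. Guarded tgds have this stronger property, while keys can destroy it [3]. Bounds of this kind have also been studied for the results of conjunctive queries [11]. We know of no published answer to Marnette's question under this reading.

We take the second reading. The model that we measure is the Skolem chase of [15], with the egds applied as true equalities. The answer depends on the rate at which the bound grows, and we determine the critical rate.

### Structure and Main Contributions

Section 2 defines the chase and its treewidth growth $g$.

**(1)** In Section 3, we show that every set of tgds and egds that takes some query beyond Datalog has $g(w)\ge2^{\Omega(w)}$. In fact, a small enough value of $g$ at a *single* width gives a rewriting that is correct on all databases.

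**(2)** In Section 4.1, we construct matching examples with one key and $g(w)=O(2^{\varepsilon w})$. Together with (1), they characterize the bounds that guarantee Datalog rewritings. They also give a negative answer for tgds alone when treewidth is measured on arbitrary universal models.

**(3)** In Section 4.2, we show that a growth function that is finite everywhere is polynomially bounded or at least exponential. Rates such as $w^{\log w}$ or $2^{\sqrt w}$ do not occur.

Results (1) and (3) concern the Skolem chase with equality, and we do not claim them for arbitrary universal models. They use a binary database predicate that $\Sigma$ does not mention. The bound in (2) holds for databases without hidden predicates, as with source instances in data exchange.

Several of our tools are borrowed. Describing an object by a small *support* is an idea from choiceless computation [5]. Unravellings and $k$-variable formulas come from [9, 13]. The passage from finitely many types to a Datalog program is also known [4, 6]. The new link is that the treewidth of the chase bounds the size of supports *logarithmically*, even when the chase is infinite and merges values.

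## 2. Preliminaries

**Instances and Dependencies.** As in [16], an *instance* $I$ is a countable set of atoms over variables, and $V_I$ is its set of variables. Throughout, $\Sigma$ is a finite set of tgds and egds, without constants and with non-empty bodies. A *query* $\mathcal Q$ is a finite set of finite non-empty instances, and $I\models\mathcal Q$ means that one of them has a homomorphism to $I$. We write $D\wedge\Sigma\models\mathcal Q$ if $\mathcal Q$ holds in every model of $\Sigma$ that receives a homomorphism from $D$.

Some predicates of $\Sigma$ may be declared *hidden*. A *source instance* contains no hidden predicate, and none of the fresh predicates introduced by skolemization or rewriting. All other predicates are allowed, and we fix a binary one, $L$, that does not occur in $\Sigma$. A *database* is a finite source instance.

A *Datalog rewriting* for $(\Sigma,\mathcal Q)$ is a finite set $\Gamma$ of tgds without existential variables, with a fresh nullary goal $\mathsf G$ and possibly other fresh predicates, such that for all databases $D$,
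$$D\wedge\Sigma\models\mathcal Q\iff D\wedge\Gamma\models\mathsf G .$$
When nothing is hidden, this is the notion of [16] on finite instances.

**Treewidth.** Two variables are *adjacent* if they share an atom. Paths, components and treewidth refer to this graph. A set $Z$ of vertices *balances* a finite set $W$ if, after deleting $Z$, no component contains more than half of $W$. We use three standard facts; see [18] for the first and [10] for the others.

- **(T1)** The treewidth of a countable graph is the supremum of the treewidths of its finite subgraphs.
- **(T2)** A graph with a $K_{N,N}$ minor has treewidth at least $N$.
- **(T3)** In a graph of treewidth at most $b$, every finite set is balanced by at most $b+1$ vertices. Conversely, if every finite set is balanced by at most $b$ vertices, then the treewidth is $O(b)$.

**Chase.** For each tgd $r$ with existential variables $\bar z$, let $\bar x$ list the variables shared by its body and its head. Add to the head a *Skolem atom* $F_r(\bar x,\bar z)$, where $F_r$ is fresh, and add egds saying that $\bar x$ is a key of $F_r$. Call the resulting set $\hat\Sigma$. Every model of $\Sigma$ expands to a model of $\hat\Sigma$.

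The *Skolem chase with equality* $C(I)$ is the limit of a fair chase of $I$ with $\hat\Sigma$. It is the free model of a Horn theory with partial functions (see [17]), and has the following standard properties.

- **(C1)** $C(I)$ is a model of $\hat\Sigma$ and comes with a homomorphism $\eta:I\to C(I)$. Every homomorphism from $I$ to a model of $\hat\Sigma$ extends uniquely along $\eta$. Hence each $h:I\to J$ induces $h_*:C(I)\to C(J)$, and $(h'h)_*=h'_*h_*$.
- **(C2)** Every variable of $C(I)$ has a finite *rank*. The variables of rank $0$ are those of $\eta(V_I)$. Any other variable belongs to $\bar z$ in some atom $F_r(\bar x,\bar z)$ whose variables $\bar x$ have smaller rank.
- **(C3)** Every finite set of atoms of $C(I)$ is isomorphic to a set of atoms of $C(I')$ for some finite $I'\subseteq I$.
- **(C4)** Adding to $I$ atoms over predicates foreign to $\hat\Sigma$, possibly with new variables, only adds their images to $C(I)$.

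In particular, $D\wedge\Sigma\models\mathcal Q$ iff $C(D)\models\mathcal Q$. Skolem atoms count towards treewidth. They add no edges when existential tgds have single-atom heads.

**Definition 1.** The *growth* of $\Sigma$ is the non-decreasing function
$$g(w)=\sup\{\operatorname{tw}(C(D)) : D\text{ a database with }\operatorname{tw}(D)\le w\},$$
which may take the value $\infty$.

By (C3) and (T1), the bound $g(w)$ also applies to infinite source instances of treewidth at most $w$.

## 3. The Lower Bound

Fix $\Sigma$ and $\mathcal Q$. Let $\ell\ge2$ bound the arities of their predicates, and the number of variables of each member of $\hat\Sigma$ and of $\mathcal Q$.

**Theorem 1.** *If $g(4\ell^2d)\le2^d$ for some integer $d\ge1$, then $(\Sigma,\mathcal Q)$ has a Datalog rewriting with at most $2\ell^2d$ variables per rule. Hence, if there is no Datalog rewriting, then*
$$g(w)>2^{\lfloor w/(4\ell^2)\rfloor}\quad\text{for all }w\ge4\ell^2 .$$

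For guarded tgds, each chase step can be put in a new bag next to a bag containing its guard. Thus $g(w)\le\max(w,\ell)$, and Theorem 1 includes the guarded case of [16].

The proof has three steps. We first show that, on instances of bounded width, a value determined by a bag is determined by a small part of that bag. This leaves room to simulate the chase of any database on instances of bounded width. Finally, these instances have only finitely many behaviours, and a Datalog program can track them.

### 3.1 From Treewidth To Small Supports

For $S\subseteq V_I$, let $I\oplus_SI$ be the union of two copies $\iota_0(I)$ and $\iota_1(I)$ that share exactly $S$. A *fold* is the map that sends each copy of a variable back to its original.

**Definition 2.** The set $S$ *supports* a variable $u$ of $C(I)$ if $\iota_{0*}(u)=\iota_{1*}(u)$ in $C(I\oplus_SI)$. The variables supported by $S$ form the set $\langle S\rangle$. Such a variable is *exposed* if it lies in $\eta(V_I)$ or has a neighbour outside $\langle S\rangle$. The exposed variables form the set $\partial S$.

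Call $h,h':I\to J$ *independent over $S$* if some homomorphism $p:J\to I\oplus_SI$ satisfies $ph=\iota_0$ and $ph'=\iota_1$. Supports have three basic properties.

- **(S1)** If $h,h':I\to J$ agree on $S$, then $h_*$ and $h'_*$ agree on $\langle S\rangle$, because the pair factors through $I\oplus_SI$. The same holds for extensions into a model of $\hat\Sigma$. It follows that $h_*\langle S\rangle\subseteq\langle h(S)\rangle$.
- **(S2)** The set $\langle S\rangle$ grows with $S$ and contains $\eta(S)$. If it contains $\bar x$ and $F_r(\bar x,\bar z)$ holds, then it contains $\bar z$, by the key of $F_r$. Descending along ranks, every variable outside $\langle S\rangle$ is therefore joined to $\eta(V_I)$ by a path outside $\langle S\rangle$.
- **(S3)** If $h,h'$ are independent over $S$ and $h_*(u)=h'_*(v)$, then $u=v\in\langle S\rangle$. Indeed, applying $p_*$ gives $\iota_{0*}(u)=\iota_{1*}(v)$, and folding gives $u=v$.

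We call $(I,S)$ *$n$-narrow* if $I$ is a source instance that has a tree decomposition with bags of size at most $n$, one of which contains $S$.

**Lemma 1.** *If $(I,S)$ is $n$-narrow, then $|\partial S|\le g(n)$.*

*Proof.* Let $u_1,\dots,u_N$ be distinct members of $\partial S$. Let $J$ be the union of $N$ copies $h_j(I)$ that share exactly $S$. Obtain $J^+$ by adding new variables $a_1,\dots,a_N$ and the atoms $L(a_j,h_j(x))$ for all $x\in V_I$. To decompose $J^+$, join the decompositions of the copies to a central bag $S$, and add $a_j$ to all bags of the $j$-th copy. Thus $\operatorname{tw}(J^+)\le n$. By (C4), $C(J^+)$ is $C(J)$ together with the $a_j$ and their atoms.

By (S1), the variable $u'_i=h_{j*}(u_i)$ does not depend on $j$. If $u_i\in\eta(V_I)$, let $P_i$ be empty. Otherwise, use (S2) to choose a path $P_i$ outside $\langle S\rangle$ from a neighbour of $u_i$ to $\eta(V_I)$. Put
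$$B_j=\{a_j\}\cup\textstyle\bigcup_i h_{j*}(P_i).$$
Each $B_j$ is connected and contains a neighbour of every $u'_i$.

Folding $J$ onto $I$ shows that the $u'_i$ are distinct and lie in no $B_j$. For $j\ne j'$ the maps $h_j,h_{j'}$ are independent over $S$, so $B_j\cap B_{j'}=\emptyset$ by (S3). Hence $C(J^+)$ has a $K_{N,N}$ minor, and $N\le g(n)$. ∎

**Lemma 2.** *Let $(I,S)$ be $n$-narrow. If $S$ is an inclusion-minimal support of some $u\in\partial S$, then $2^{|S|}\le g(2n)$.*

*Proof.* For $\alpha:S\to\{0,1\}$, let $h_\alpha$ rename each $s\in S$ to $(s,\alpha(s))$ and each other variable $x$ to $(x,\alpha)$. Put $J=\bigcup_\alpha h_\alpha(I)$ and $S'=S\times\{0,1\}$. Joining the decompositions of the copies to a central bag $S'$ shows that $(J,S')$ is $2n$-narrow.

The variable $u_\alpha=h_{\alpha*}(u)$ lies in $\langle S'\rangle$. It is exposed, as we now check. If $u\in\eta(V_I)$, then $u_\alpha\in\eta(V_J)$. Otherwise $u$ has a neighbour $v\notin\langle S\rangle$. The fold sends $h_{\alpha*}(v)$ to $v$ and $S'$ to $S$, so (S1) gives $h_{\alpha*}(v)\notin\langle S'\rangle$.

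Suppose that $\alpha(s)=0$ and $\beta(s)=1$. Sending each copy $h_\gamma(I)$ to the copy numbered $\gamma(s)$ defines a homomorphism $J\to I\oplus_{S\setminus\{s\}}I$. So $h_\alpha,h_\beta$ are independent over $S\setminus\{s\}$. By (S3) and the minimality of $S$, we have $u_\alpha\ne u_\beta$. Hence $|\partial S'|\ge2^{|S|}$, and Lemma 1 applies. ∎

**Lemma 3.** *Suppose that $g(2n)\le2^d$ and that $(I,Y)$ is $n$-narrow. Then every $u\in\langle Y\rangle$ is supported by a subset of $Y$ of size at most $\ell d$.*

*Proof.* We use induction on the rank of $u$. Let $S\subseteq Y$ be a minimal support of $u$. If $u\in\partial S$, which includes the case of rank $0$, then $|S|\le d$ by Lemma 2.

Otherwise, take an atom $F_r(\bar x,\bar z)$ for $u$ as in (C2). Every $x_i$ is a neighbour of $u$, so it lies in $\langle S\rangle$. By induction, $x_i$ has a minimal support $S_i\subseteq Y$ of size at most $\ell d$. If some $S_i$ supports $u$, we are done. If none does, then $x_i\in\partial S_i$ for every $i$, so $|S_i|\le d$ by Lemma 2. In that case $\bigcup_iS_i$ has size at most $\ell d$, and it supports $u$ by (S2). ∎

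We also need to know that the chase respects separations of the database.

**Lemma 4.** *Let $D=A\cup B$ be a database with $V_A\cap V_B\subseteq S$. If $(D,S)$ is $n$-narrow and $g(n)$ is finite, then no path of $C(D)$ outside $\langle S\rangle$ joins $\eta(V_A)$ to $\eta(V_B)$.*

*Proof.* Suppose that $P$ is such a path. Put $b=g(n)+1$ and $N=2b+1$. Glue $N$ copies $A_i$ of $A$ and $N$ copies $B_j$ of $B$ along $S$, and call the result $J$. Let $h_{ij}:D\to J$ map onto $A_i\cup B_j$, and put $P_{ij}=(h_{ij})_*(P)$. If $i\ne i'$ and $j\ne j'$, then $h_{ij},h_{i'j'}$ are independent over $S$, so $P_{ij}\cap P_{i'j'}=\emptyset$.

Using $L$, join a new variable $a_i$ to all variables of $A_i$, and a new variable $b_j$ to all variables of $B_j$. The resulting database has treewidth at most $n$. In its chase, some set $Z$ of size at most $b$ therefore balances $\{a_1,\dots,a_N\}$.

For each $z\in Z$, mark indices as follows. If $z=a_i$, mark row $i$. If $z=b_j$, mark column $j$. If $z$ lies on some $P_{ij}$, choose one such pair and mark its row and its column. At most $b$ rows and $b$ columns are marked. When row $i$ and column $j$ are unmarked, $a_i$, $P_{ij}$ and $b_j$ all avoid $Z$. Hence at least $N-b>N/2$ of the $a_i$ lie in one component, a contradiction. ∎

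### 3.2 From Small Supports To Bounded Width

From now on, put
$$m=\ell d,\qquad k=2\ell m=2\ell^2d,$$
and assume $g(2k)\le2^d$, as in Theorem 1. Let $D$ be a database whose predicates have arity at most $\ell$. Call a subset of $V_D$ *small* if it has at most $k$ elements.

**Unravelling.** For a small set $X$, consider the tree of finite sequences $(X_0,\dots,X_n)$ of small sets with $X_0=X$. At each node, take a fresh copy of $X_n$ and of the atoms of $D$ over $X_n$. Identify the copies of a variable at a node and at its child whenever both exist. Call the resulting instance $T_X$, and identify the copy of $X$ at the root with $X$ itself. Then $(T_X,X)$ is $k$-narrow, and there is a projection $\pi:T_X\to D$.

For small sets $X$ and $Y$, putting $Y$ in front of each sequence gives a homomorphism $e_{X,Y}:T_X\to T_Y$. It commutes with the projections and fixes $X\cap Y$.

**Names.** A *name* is a pair $(X,u)$, where $|X|\le m$ and $u$ is a variable of $C(T_X)$ supported by $X$. Its *value* at a small set $Y\supseteq X$ is the variable $(e_{X,Y})_*(u)$ of $C(T_Y)$.

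If $X\subseteq Y\cap Y'$, then $e_{Y,Y'}e_{X,Y}$ and $e_{X,Y'}$ agree on $X$. By (S1), $(e_{Y,Y'})_*$ therefore sends the value at $Y$ to the value at $Y'$. Consequently, if an atom or an equality holds between the values of some names at one small set, then it holds at every small set where these values are defined. We then say that it holds between the names.

Any $2\ell$ names have values at a common small set, and $2\ell\ge\max(3,\ell+1)$. So equality of names is an equivalence relation, and atoms respect it. Let $M(D)$ be the instance formed by the atoms that hold between the equivalence classes.

**Lemma 5.** *$M(D)$ is a model of $\hat\Sigma$, and $a\mapsto(\{a\},\eta(a))$ is a homomorphism $D\to M(D)$.*

*Proof.* An atom of $D$ with variable set $Y$ occurs at the root of $T_Y$. This proves the second claim.

Consider a match in $M(D)$ of the body of a dependency. It uses at most $\ell$ names. Their values at a common small set $Y$ lie in $\langle Y\rangle$ and form a match in $C(T_Y)$. Since $C(T_Y)$ is a model, this settles egds and tgds without existential variables.

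For any other tgd, $C(T_Y)$ contains witnesses, and they lie in $\langle Y\rangle$ by (S2). By Lemma 3, each witness $z$ is supported by some $X\subseteq Y$ with $|X|\le m$. Then $(X,(e_{Y,X})_*(z))$ is a name. Its value at $Y$ is $z$, because $e_{X,Y}e_{Y,X}$ agrees with the identity on $X$. Hence the head holds in $M(D)$. ∎

Call a database $D$ *positive* if $D\wedge\Sigma\models\mathcal Q$. Let $\sigma$ be the finite set of non-hidden predicates of $\Sigma$ and $\mathcal Q$.

**Lemma 6.** *A database is positive iff it receives a homomorphism from a positive database over $\sigma$ of treewidth less than $k$.*

*Proof.* Homomorphisms preserve positivity, which gives one direction. Conversely, let $D$ be positive. By (C4) we may delete its atoms outside $\sigma$. Lemma 5 gives $M(D)\models\mathcal Q$. A match uses at most $\ell$ names, so $C(T_Y)\models\mathcal Q$ for some small $Y$. By (C3), some finite subinstance of $T_Y$ is positive. It has treewidth less than $k$ and projects to $D$. ∎

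### 3.3 From Bounded Width To Datalog

A *$k$-formula* is built from atoms over $\sigma$ and the variables $x_1,\dots,x_k$, using $\wedge$ and $\exists$. Its database $D_\varphi$ is obtained by renaming bound variables apart and collecting the atoms. The sets of free variables of the subformulas form a tree decomposition of $D_\varphi$. Conversely, every non-empty database over $\sigma$ of treewidth less than $k$ is isomorphic to some $D_\varphi$ [13].

A *context* $\psi[\cdot]$ is a $k$-formula with one hole. Write $\varphi\approx\varphi'$ if the two formulas have the same free variables and, for all contexts, $D_{\psi[\varphi]}$ is positive iff $D_{\psi[\varphi']}$ is. This relation is a congruence for $\wedge$ and $\exists$.

**Lemma 7.** *The relation $\approx$ has finitely many classes.*

*Proof.* Let $q$ be the quantifier rank of the first-order sentence $\Phi=\Sigma\wedge\neg\mathcal Q$. Let $\varphi$ have free variables $\bar s$. Consider the structures $(N,\bar c)$ over the predicates of $\Phi$, with $|\bar c|\le k+g(k)$, that receive a homomorphism from $D_\varphi$ sending $\bar s$ to the initial segment of $\bar c$. The *profile* of $\varphi$ is the set of their rank-$q$ first-order types. There are finitely many profiles.

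Let $\varphi$ and $\varphi'$ have the same free variables and the same profile, and suppose that $D=D_{\psi[\varphi]}$ is not positive. By symmetry, it suffices to show that $D_{\psi[\varphi']}$ is not positive.

Write $D=A\cup B$, where $A=D_\varphi$ and $B$ consists of the atoms of the context. These parts share only variables from $S=\{\bar s\}$, and $(D,S)$ is $k$-narrow. Let $K$ be the union of the components of $C(D)-\langle S\rangle$ that meet $\eta(V_A)$. Drop the Skolem atoms, and let $N_1$ and $N_2$ be the substructures induced by $K\cup\partial S$ and by the complement of $K$.

These substructures overlap exactly in $\partial S$, and every atom lies in one of them. The map $\eta$ sends $A$ into $N_1$ by construction, and $B$ into $N_2$ by Lemma 4. Let $\bar c$ be $\eta(\bar s)$ followed by an enumeration of $\partial S$. Its entries lie in $\partial S$, and its length is at most $k+g(k)$ by Lemma 1.

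Since the profiles agree, some $(N_1',\bar c')$ of the same rank-$q$ type as $(N_1,\bar c)$ receives $D_{\varphi'}$, with $\bar s$ sent to the initial segment of $\bar c'$. Glue $N'_1$ to $N_2$ by identifying $\bar c'$ with $\bar c$. The result receives a homomorphism from $D_{\psi[\varphi']}$.

It also satisfies $\Phi$. Indeed, Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game between it and $N_1\cup N_2$, by following her winning strategy on the first parts and copying moves on $N_2$. Hence $D_{\psi[\varphi']}$ is not positive. ∎

*Proof of Theorem 1.* For each class $[\varphi]$, take a fresh predicate $P_{[\varphi]}$ whose arguments are the free variables of $\varphi$. Let $\Gamma$ consist of the rules
$$\alpha\to P_{[\alpha]},\qquad P_{[\varphi]},P_{[\varphi']}\to P_{[\varphi\wedge\varphi']},\qquad P_{[\varphi]}\to P_{[\exists x_i\varphi]},$$
where $\alpha$ ranges over atoms, together with $P_{[\varphi]}\to\mathsf G$ whenever $D_\varphi$ is positive. By Lemma 7 this is a finite set of rules, each with at most $k$ variables.

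By induction, $P_c(\bar a)$ is derived on $D$ iff $D$ satisfies $\varphi(\bar a)$ for some $\varphi$ in the class $c$. So $\mathsf G$ is derived iff some positive $D_\varphi$ maps to $D$. The empty database is not positive, so by Lemma 6 this happens iff $D$ is positive. ∎

## 4. The Exponential Threshold

### 4.1 A Matching Example

**Theorem 2.** *For every $\varepsilon>0$ there are a set $\Sigma$ of tgds and one key, with some hidden predicates, and a conjunctive query $\mathcal Q$ such that:*

1. *$C(D)$ is finite for every database $D$, and $g(w)=O(2^{\varepsilon w})$;*
2. *$(\Sigma,\mathcal Q)$ has no Datalog rewriting, and its data complexity is NP-hard;*
3. *the tgds alone give the same answers on databases, and under them every database $D$ has a finite universal model of treewidth $O(2^{\varepsilon\operatorname{tw}(D)})$.*

The rules enumerate cliques as lists. Every clique lies in a bag of any tree decomposition, so its list can be stored in that bag. To lower the exponent, a counter permits lists of length $i+1$ only after a clique of size $ti$ has been found, as a union of $t$ lists of length $i$.

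**The Rules.** Choose $t\ge4$ with $h(2/t)\le\varepsilon$, where $h$ is the binary entropy function. The predicates $V$, $E$, $P$, $\mathsf{Start}$ and $\mathsf{End}$ may occur in databases, and the other predicates below are hidden. We write $\mathsf{Succ}(c,c')$ as an abbreviation for $\mathsf{Cons}(c,c,c')$.

$$
\begin{array}{rl}
(1)&\mathsf{Start}(x)\to\exists o\ \mathsf{Nil}(o)\\
(2)&\mathsf{Nil}(o),\mathsf{Start}(x)\to\mathsf{Len}(o,o),\mathsf{At}(o,x)\\
(3)&\mathsf{Nil}(o),V(v)\to\mathsf{Ext}(o,v)\\
(4)&\mathsf{Ext}(l,v),\mathsf{Len}(l,c),\mathsf{Succ}(c,c')\to\exists l'\ \mathsf{Cons}(l,v,l')\\
(5)&\mathsf{Ext}(l,v),\mathsf{Cons}(l,v,l'),\mathsf{Len}(l,c),\mathsf{Succ}(c,c')\to\mathsf{Len}(l',c')\\
(6)&\mathsf{Cons}(l,a,l'),E(a,v),\mathsf{Ext}(l,v)\to\mathsf{Ext}(l',v)\\
(7)&\mathsf{Len}(l,c),\mathsf{Nil}(o)\to\mathsf{Join}(l,o)\\
(8)&\mathsf{Join}(l,p),\mathsf{Cons}(p,v,p'),\mathsf{Ext}(l,v)\to\mathsf{Join}(l,p')\\
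(9)&\bigwedge_{1\le i\le t}\mathsf{Len}(l_i,c),\ \bigwedge_{1\le i<j\le t}\mathsf{Join}(l_i,l_j)\to\exists c'\ \mathsf{Succ}(c,c')\\
(10)&\mathsf{At}(c,x),\mathsf{Succ}(c,c'),P(x,y)\to\mathsf{At}(c',y)\\
(11)&E(x,y),E(y,x),\mathsf{Nil}(o)\to\mathsf{Succ}(o,o)\\
(12)&\mathsf{Succ}(o,o),V(v)\to\mathsf{Cons}(o,v,o)\\
(\text{key})&\mathsf{Cons}(l,v,p),\mathsf{Cons}(l,v,p')\to p=p'
\end{array}
$$

The query is $\exists c,x\ \mathsf{At}(c,x)\wedge\mathsf{End}(x)$. Rules (11) and (12) stop value invention on databases with a short $E$-cycle. They are a variant of the "emergency brake" of [14, 7].

*Proof of Theorem 2.* A *chain* is a sequence $v_1\cdots v_i$ of variables satisfying $V$, with $E(v_a,v_b)$ for all $a<b$. We describe $C(D)$ in three cases.

**Case 1: $D$ has no $\mathsf{Start}$ atom.** No rule applies, so $C(D)=D$.

**Case 2: $D$ has a $\mathsf{Start}$ atom and an $E$-cycle of length one or two.** Apply (1) once, creating $o$, and close under the tgds without existential variables. This gives $\mathsf{Succ}(o,o)$, and $\mathsf{Cons}(o,v,o)$ for all $v$ satisfying $V$. Since $\mathsf{Ext}(o,v)$ holds only for such $v$, the key merges every value created by (4) or (9) with $o$. So $o$ is the only new variable. Every new atom contains at most one variable of $D$, and therefore $\operatorname{tw}(C(D))\le\operatorname{tw}(D)+1$.

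**Case 3: $D$ has a $\mathsf{Start}$ atom and no such cycle.** The members of a chain are now distinct, they form a clique, and their set determines the chain. Let $\omega$ be the greatest length of a chain, and put $q=\lfloor\omega/t\rfloor+1$.

The new variables of $C(D)$ are counters $c_1,\dots,c_q$, and a variable $[\gamma]$ for each chain $\gamma$ of length at most $q$. We write $c_0$ for the variable of the empty chain. The new atoms on these variables are:

- $\mathsf{Nil}(c_0)$, and $\mathsf{Succ}(c_i,c_{i+1})$ for $i<q$;
- $\mathsf{Len}([\gamma],c_{|\gamma|})$ and $\mathsf{Cons}([\gamma],v,[\gamma v])$;
- $\mathsf{Ext}([\gamma],v)$ when $\gamma v$ is a chain, and $\mathsf{Join}([\gamma],[\delta])$ when $\gamma\delta$ is a chain;
- $\mathsf{At}(c_i,x)$ when a $P$-walk of length $i$ leads from a $\mathsf{Start}$ variable to $x$;
- Skolem atoms, on the same variables as the $\mathsf{Nil}$ and $\mathsf{Cons}$ atoms.

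To check this, argue by induction on $i$. Once $c_i$ exists, rules (2)–(8) produce the chains of length at most $i$ and their atoms, and (10) produces the $\mathsf{At}$ atoms. Rule (9) then applies to $c_i$ exactly when some chain has length $ti$, that is, when $i<q$. The resulting instance satisfies all the rules, and the key identifies nothing.

Take a tree decomposition of $D$ of width $w$. To each bag, add all counters and all $[\gamma]$ with $\gamma$ inside the bag. The bags containing $[\gamma]$ form an intersection of subtrees, which is non-empty because $\gamma$ is a clique. Each atom on lists concerns a single chain, and so fits in a bag. We obtain a decomposition of $C(D)$ with bags of size at most
$$w+1+q+\sum_{i\le q}\binom{w+1}{i}.$$
Since $\omega\le w+1$, we have $q\le2(w+1)/t$ as soon as $w+1\ge t$. The sum is then at most $2^{h(2/t)(w+1)}$. This proves item 1.

In all three cases, $C(D)$ without its Skolem atoms is a model obtained from $D$ by tgd steps alone. It is therefore a universal model for the tgds, which proves item 3.

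For item 2, observe that a database in Case 3 is positive iff it has a $P$-walk from $\mathsf{Start}$ to $\mathsf{End}$ of some length $n$ with $t(n-1)\le\omega$. Let $D_n$ consist of such a path of length $n$ and a disjoint chain of length $t(n-1)$. It is positive.

Suppose that there is a rewriting with at most $s$ variables per rule. Unfolding a derivation of its goal on $D_n$ gives a positive database $D'$ of treewidth less than $s$ that maps to $D_n$ [9, 13]. Because of this map, $D'$ has no short $E$-cycle, and all its $P$-walks from $\mathsf{Start}$ to $\mathsf{End}$ have length $n$. Its cliques have size at most $s$. So $t(n-1)\le s$, which fails for large $n$.

For NP-hardness, take a graph and a desired clique size $j$. By adding vertices adjacent to all others and increasing $j$ accordingly, we may assume that $t$ divides $j$. Put all vertices in $V$, orient the edges along a linear order, and add a $P$-path of length $j/t+1$ from $\mathsf{Start}$ to $\mathsf{End}$. The database is positive iff the clique exists. ∎

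**Corollary 1.** *For every function $f:\mathbb N\to\mathbb N_{\ge1}$, the following statements are equivalent:*

- *Every set of tgds and egds, with any choice of hidden predicates, whose growth is $O(f)$ has a Datalog rewriting for every query.*
- *$\liminf_{w\to\infty}(\log_2f(w))/w=0$.*

*Proof.* If a set of growth $O(f)$ has a query with no rewriting, then by Theorem 1 the lower limit is at least $1/(4\ell^2)$. Conversely, if the lower limit exceeds some $\varepsilon>0$, then the set given by Theorem 2 has growth $O(f)$. ∎

### 4.2 From Subexponential To Polynomial Growth

This section involves no query, so $\ell$ depends only on $\Sigma$.

**Theorem 3.** *Suppose that $g(w)$ is finite for all $w$. If $g(8\ell^2d)\le2^d$ for some integer $d\ge1$, then $g(w)=O(w^{\ell d})$. Hence either $g$ is polynomially bounded, or $g(w)>2^{\lfloor w/(8\ell^2)\rfloor}$ for all $w\ge8\ell^2$.*

We keep $m$ and $k$ from Section 3.2, so the hypothesis reads $g(4k)\le2^d$. Since $g$ is finite everywhere, Lemma 4 now applies to every database.

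Fix a database $D$. We may replace each atom over a foreign predicate by $L$-atoms on all pairs of its variables, loops included. This changes neither the graph of $D$ nor that of $C(D)$, and makes all arities at most $\ell$. Our aim is to remove the narrowness assumption from Section 3.1.

**Lemma 8.** *Let $Y\subseteq V_D$ with $|Y|\le k$. In $C(D)$:*

- *(a) every member of $\langle Y\rangle$ is supported by a subset of $Y$ of size at most $m$;*
- *(b) at most $2^d$ members of $\langle Y\rangle$ have a neighbour outside $\langle Y\rangle$;*
- *(c) the subgraph induced by $\langle Y\rangle$ has treewidth at most $2^d$.*

*Proof.* Lemma 5 and (C1) give a homomorphism $\mu:C(D)\to M(D)$. The map $(X,v)\mapsto\pi_*(v)$ is a homomorphism back, and by uniqueness in (C1) it is a left inverse of $\mu$.

Let $H_X$ be obtained from $T_X$ by identifying, for each $y\in Y$, all copies of $y$ with $y$. Adding $Y$ to every bag shows that $(H_X,Y)$ is $2k$-narrow.

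**Fact.** *If $u\in\langle Y\rangle$ and $(X,v)$ is a name in the class $\mu(u)$, then $Y$ supports the image of $v$ in $C(H_X)$.*

To see this, put $D'=D\oplus_YD$ and $X'=\iota_0(X)\cup\iota_1(X)$, and write $T'$ for the unravellings of $D'$. Applying $\iota_i$ to all sets of a sequence maps unravellings of $D$ to unravellings of $D'$, and commutes with the maps $e$. It therefore induces a homomorphism $M(D)\to M(D')$. By uniqueness in (C1), this sends $\mu(u)$ to the image of $\iota_{i*}(u)$ in $M(D')$. Since $Y$ supports $u$, the two copies of $(X,v)$ have the same value in $C(T'_{X'})$.

Define $p:T'_{X'}\to H_X\oplus_YH_X$ as follows. Send all copies of $y\in Y$ to $y$. For $a\notin Y$, send the copy of $\iota_i(a)$ at a node $(X'_0,\dots,X'_n)$ to the copy of $a$ at the node $(\iota_i^{-1}X'_0,\dots,\iota_i^{-1}X'_n)$, in the $i$-th copy of $H_X$. Every atom of $D'$ lies in one copy of $D$, so $p$ is a homomorphism.

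The two resulting composites $T_X\to H_X\oplus_YH_X$ agree on $X$ with the two canonical maps. Since $X$ supports $v$, the canonical maps send $v$ to the same variable. This proves the Fact.

Now put $H=H_\emptyset$. Any homomorphism $T_X\to H$ that commutes with the projections to $D$ factors through $H_X$ and fixes $Y$. By the Fact, all such maps send $v$ to one variable $\lambda(u)$ of $C(H)$, and $Y$ supports it. Equal names have a common value, so $\lambda(u)$ does not depend on the chosen name. It projects to $u$, so $\lambda$ is injective.

Every atom of $C(D)$ gives, through $\mu$, an atom in the chase of an unravelling, and hence an atom of $C(H)$ that projects back to it. In this lifted atom, each $u\in\langle Y\rangle$ is replaced by $\lambda(u)$. By (S1), the other variables are replaced by variables that $Y$ does not support.

Now (a) follows by applying Lemma 3 to $(H,Y)$ and projecting. Item (b) follows from Lemma 1. For (c), $\lambda$ embeds the subgraph into the graph of $C(H)$, which has treewidth at most $g(2k)\le2^d$. ∎

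For a set $Z$ of variables of $C(D)$, write $N_Z=C(D)\oplus_ZC(D)$.

**Lemma 9.** *For every $Y\subseteq V_D$, the instance $N_{\langle Y\rangle}$ is a model of $\hat\Sigma$.*

*Proof.* Let $D'=D\oplus_YD$. The maps $\iota_{0*},\iota_{1*}:C(D)\to C(D')$ are injective, and by (S3) their images overlap exactly along $\langle Y\rangle$. It suffices to show that every atom of $C(D')$ lies in one of these images, for then $N_{\langle Y\rangle}$ is isomorphic to $C(D')$.

Let $r_i$ be the endomorphism of $C(D')$ induced by folding $D'$ onto $\iota_i(D)$. It fixes $\langle Y\rangle$. By Lemma 4, each component $K$ of $C(D')-\langle Y\rangle$ avoids $\eta(\iota_{1-i}(V_D))$ for some $i$. Then $r_i$ fixes the variables of rank $0$ in $K$. By (C2) and the keys of the $F_r$, it fixes all of $K$, by induction on rank. Every atom meets at most one component, so it is fixed by some $r_i$. It therefore lies in the image of $\iota_{i*}$. ∎

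**Lemma 10.** *For every $S\subseteq V_D$, the set $\langle S\rangle$ is the union of the sets $\langle X\rangle$ with $X\subseteq S$ and $|X|\le m$.*

*Proof.* Let $Z$ be this union. We show that $N_Z$ is a model of $\hat\Sigma$. A match of a body in $N_Z$ uses at most $\ell$ variables of $Z$. They all lie in $\langle Y\rangle$ for some $Y\subseteq S$ with $|Y|\le\ell m\le k$. By Lemma 8(a), $\langle Y\rangle\subseteq Z$. So there is a natural homomorphism $N_{\langle Y\rangle}\to N_Z$, and the match lifts along it. By Lemma 9 the head is satisfied in $N_{\langle Y\rangle}$, and hence in $N_Z$.

The two maps $D\to N_Z$ agree on $S$, because $\eta(S)\subseteq Z$. Their extensions to $C(D)$ are the two inclusions, which agree only on $Z$. By (S1), $\langle S\rangle\subseteq Z$. The other inclusion is (S2). ∎

*Proof of Theorem 3.* Take a finite tree decomposition of $D$ of width at most $w$, with bags $\beta_s$. Let $W$ be a finite set of variables of $C(D)$. By (T3), it suffices to balance $W$ with $O(w^m)$ variables.

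For a node $s$, let $Z_s$ collect, over all $X\subseteq\beta_s$ with $|X|\le m$, the members of $\langle X\rangle$ that have a neighbour outside $\langle X\rangle$. By Lemma 8(b), $|Z_s|\le2^d(w+2)^m$. A component of $C(D)-Z_s$ that meets one of these sets $\langle X\rangle$ is contained in it. By Lemma 10, every other component avoids $\langle\beta_s\rangle$.

If some $Z_s$ balances $W$, we are done. Otherwise, for each $s$ there is a component $K_s$ of $C(D)-Z_s$ containing more than half of $W$. If some $K_s$ lies in one of the sets $\langle X\rangle$, then by Lemma 8(c) we can balance $W$ by adding at most $2^d+1$ variables to $Z_s$.

It remains to exclude the case where every $K_s$ avoids $\langle\beta_s\rangle$. By (S2), $K_s$ then contains $\eta(a_s)$ for some $a_s\in V_D\setminus\beta_s$. Let $s$ point to its neighbour in the direction of the bags containing $a_s$. Since the tree is finite, two adjacent nodes $s,s'$ point to each other.

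Their edge splits $D$ into parts $A$ and $B$ that share only variables of $S=\beta_s\cap\beta_{s'}$, with $a_{s'}\in V_A$ and $a_s\in V_B$. The sets $K_s$ and $K_{s'}$ intersect, since each contains more than half of $W$. Their union is therefore connected, avoids $\langle S\rangle$, and meets both $\eta(V_A)$ and $\eta(V_B)$. This contradicts Lemma 4. ∎

## 5. Conclusion and Future Work

For the Skolem chase with equality, polynomial growth of treewidth guarantees Datalog rewritings. With hidden predicates, no exponential bound does. Among growth functions that are finite everywhere, no rate lies between the two. Two questions remain.

**Other Universal Models.** Theorem 2 already applies to arbitrary universal models. Theorem 1 relies on the unique extension property (C1), which cores and standard chase results can lack. Does the same threshold hold when the universal model may be chosen freely for each database?

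**No Hidden Predicates.** Theorems 1 and 3 allow the set of hidden predicates to be empty, but our example does not. If databases may use every predicate of $\Sigma$, does finiteness of $g$ alone guarantee Datalog rewritings for tgds and egds?
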